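# Minimum cost globally rigid subgraphs with metric costs: a short proof of the factor 2 in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a complete graph with metric edge costs, we look for a cheapest spanning subgraph that is globally rigid in $\mathbb R^d$. Jordán and Mihálykó proved that this problem has a polynomial time 2-approximation algorithm for $d=2$. We give a short proof of this theorem by means of a different algorithm. It takes the depth-first tour of a minimum spanning tree and adds chords that lead from vertices to their parents or grandparents. No structure theory of rigid graphs is needed. For $d\ge3$ and $n\ge\max\{d+2,\binom d2\}$ vertices, the same construction has ratio at most $d^2/(d-1)$, and ratio $d+O(1/n)$ for fixed $d$.

## 1 Introduction

A *framework* $(G,p)$ in $\mathbb R^d$ consists of a graph $G=(V,E)$ and a point $p(v)\in\mathbb R^d$ for each $v\in V$. It is *globally rigid* if every framework $(G,q)$ in $\mathbb R^d$ with the same edge lengths is its image under an isometry. It is *rigid* if this holds for all such $q$ sufficiently close to $p$. When $p$ is *generic*, meaning that its coordinates are algebraically independent over $\mathbb Q$, both properties are determined by $G$ and $d$ [2, 3, 5]. Accordingly, a graph is called *rigid* or *globally rigid in $\mathbb R^d$* if its generic frameworks in $\mathbb R^d$ are.

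### 1.1 The minimum cost globally rigid subgraph problem

An instance of the *metric minimum cost globally rigid spanning subgraph problem* (metric MCGRSS) in $\mathbb R^d$ is a complete graph $K$ on $n$ vertices, with non-negative edge costs $c$ that satisfy the triangle inequality. We seek a spanning subgraph $H$, globally rigid in $\mathbb R^d$, of least total cost $c(H)$. We assume $n\ge d+2$, since otherwise $K$ is the only feasible solution.

Jordán and Mihálykó [8] introduced this NP-hard problem. Their main result [8, Theorem 5.3] provides a polynomial time 2-approximation algorithm in $\mathbb R^2$. In Section 3 we obtain the same guarantee, on all metric instances, with a simpler algorithm that runs in $O(n^2)$ time. If $T$ is a minimum cost spanning tree and OPT is the optimum, we write down a globally rigid graph $H$ with
$$c(H)\le 4c(T)\le 2\,\mathrm{OPT}.$$
Section 4, which is not needed for the planar theorem, extends the argument to higher dimensions.

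### 1.2 Previous work

The planar algorithm of [8] computes a cheapest minimally rigid spanning subgraph and augments it by a tree on a carefully selected set of vertices. Its correctness rests on three things: the extreme classes of García and Tejel [4], a series of lemmas relating these classes to separating pairs, and the characterization of global rigidity in the plane by Jackson and Jordán [7]. The proof below uses none of them.

Later work developed the augmentation approach further. Király and Mihálykó [10] showed how to make a rigid graph globally rigid in $\mathbb R^2$ with the fewest new edges. Jordán and Villányi [9] found a 5-approximation in $\mathbb R^2$ for arbitrary non-negative costs.

The closest precursor of our construction is a second algorithm in [8, Section 6]. It shortcuts the doubled tree $T$ to a Hamilton cycle $C$, as in the classical travelling salesman heuristic (see [12]), and outputs the power $C^d$. Graph powers had been used earlier to obtain global rigidity by Anderson et al. [1]. The ratio proved in [8] is $d(d+1)/(d-1)$ for $n\ge\binom d2$, which is 6 in the plane. For $d=3$ it is improved there to $4+\varepsilon$ for large $n$.

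We borrow two arguments from [8] and prove both in full. One is the sequence of 1-extensions along $C$ from their Lemma 6.1. The other is the lower bound by edge-disjoint spanning trees from their Theorem 5.1 and Lemma 6.2. What is new is the choice of chords. The 1-extensions work for almost any chords leading back to earlier vertices, and choosing these along $T$ instead of along $C$ halves the bound on their cost.

## 2 Rigid and globally rigid graphs

We use three classical theorems and a standard edge count, all of which are also used in [8].

A rigid graph $G$ is *redundantly rigid* if $G-e$ is rigid for every edge $e$, and *minimally rigid* if $G-e$ is rigid for no edge $e$. Write $i_G(X)$ for the number of edges of $G$ with both ends in $X$. If $B$ is minimally rigid in $\mathbb R^d$ and has $n\ge d+1$ vertices, then the rank formula for the rigidity matrix [2] gives Maxwell's count:
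$$|E(B)|=dn-\tbinom{d+1}2,\qquad i_B(X)\le d|X|-\tbinom{d+1}2\ \text{ whenever } |X|\ge d. \tag{1}$$

A *$d$-dimensional 1-extension* deletes an edge $xy$ and joins a new vertex to $d+1$ distinct old vertices, two of which are $x$ and $y$.

**Theorem 2.1** (Connelly [3]). *Every graph obtained from $K_{d+2}$ by a sequence of $d$-dimensional 1-extensions is globally rigid in $\mathbb R^d$.*

**Theorem 2.2** (Hendrickson [6]). *A graph on at least $d+2$ vertices that is globally rigid in $\mathbb R^d$ is redundantly rigid in $\mathbb R^d$.*

**Theorem 2.3** (Nash-Williams [11]). *A multigraph $M$ is the union of $k$ edge-disjoint forests if and only if $i_M(X)\le k(|X|-1)$ for every non-empty vertex set $X$.*

If such an $M$ has $n$ vertices and exactly $k(n-1)$ edges, then all $k$ forests are spanning trees.

## 3 Minimum cost globally rigid spanning subgraphs

In this section $d=2$, the costs are metric, and $n\ge4$.

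**Algorithm TourAndChords2**

(i) Find a minimum cost spanning tree $T$ of $K$ and root it at a leaf $v_1$. Number the vertices $v_1,\dots,v_n$ in the order in which a depth-first search of $T$ first reaches them. Let $C$ be the cycle $v_1v_2\dots v_nv_1$.

(ii) For $3\le i\le n$, let $a_i$ be the parent of $v_i$, unless this parent is $v_{i-1}$. In that case let $a_i$ be the grandparent of $v_i$.

(iii) Output $H=C+\{v_ia_i:3\le i\le n\}$.

**Lemma 3.1.** *$H$ is globally rigid in $\mathbb R^2$.*

*Proof.* The only child of $v_1$ is $v_2$. Hence $a_3=v_1$, and $a_i\in\{v_2,\dots,v_{i-2}\}$ for $i\ge4$. For $4\le j\le n$, let $H_j$ consist of the cycle $v_1\dots v_jv_1$ and the chords $v_ia_i$ with $3\le i\le j$. Then $H_4=K_4$ and $H_n=H$. For $j\ge5$, the graph $H_j$ arises from $H_{j-1}$ by deleting $v_1v_{j-1}$ and joining $v_j$ to the three distinct vertices $v_1$, $v_{j-1}$ and $a_j$. This is a 1-extension, so Theorem 2.1 applies. ∎

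**Lemma 3.2.** *$c(H)\le4c(T)$.*

*Proof.* The depth-first search walks along each edge of $T$ twice, and $C$ is obtained by shortcutting this closed walk. Thus $c(C)\le2c(T)$.

For $i\ge2$ let $t_i$ be the cost of the edge from $v_i$ to its parent, so that $t_2+\dots+t_n=c(T)$. In both cases of step (ii) we have $c(v_ia_i)\le t_i+t_{i-1}$, using the triangle inequality in the second case. Hence the chords also cost at most $2c(T)$ in total. ∎

**Lemma 3.3.** *If a spanning subgraph $G$ of $K$ is redundantly rigid in $\mathbb R^2$, then $c(G)\ge2c(T)$.*

*Proof.* Let $B$ be a minimally rigid spanning subgraph of $G$. Since $G$ is redundantly rigid, it has an edge $e$ outside $B$. By (1), the graph $B+e$ has $2n-2$ edges, and each non-empty vertex set $X$ induces at most $2|X|-2$ of them. By Theorem 2.3 it splits into two spanning trees, each of cost at least $c(T)$. ∎

**Theorem 3.4.** *Algorithm TourAndChords2 is a 2-approximation algorithm for the metric MCGRSS in $\mathbb R^2$. It runs in $O(n^2)$ time.*

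*Proof.* The output is feasible by Lemma 3.1. An optimal solution is redundantly rigid by Theorem 2.2, so Lemmas 3.2 and 3.3 give $c(H)\le4c(T)\le2\,\mathrm{OPT}$. Prim's algorithm finds $T$ in $O(n^2)$ time, and the remaining steps take $O(n)$ time. ∎

The output is redundantly rigid by Theorem 2.2, and Lemma 3.3 assumes only redundant rigidity. So the same algorithm is also a 2-approximation for the cheapest redundantly rigid spanning subgraph in $\mathbb R^2$ under metric costs. This is the guarantee of [8, Theorem 5.1].

## 4 Higher dimensions

Let $d\ge2$ and $n\ge d+2$, and let the costs be metric. For $d=2$ the following algorithm coincides with the previous one.

**Algorithm TourAndChordsGen**

(i) Define $T$, the order $v_1,\dots,v_n$ and the cycle $C$ as in Section 3.

(ii) For $d+1\le i\le n$, let $a_i$ be the first vertex of index at most $i-d$ on the path in $T$ from $v_i$ to the root.

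(iii) Output the graph $H$ formed by the edges $v_hv_i$ with $1\le i-h\le d-1$, the edges $v_ia_i$, and the closing edge $v_1v_n$.

**Lemma 4.1.** *$H$ is globally rigid in $\mathbb R^d$, and $c(H)\le d^2c(T)$.*

*Proof.* We have $a_{d+1}=v_1$. Since $v_2$ is an ancestor of all later vertices, $a_i\in\{v_2,\dots,v_{i-d}\}$ for $i\ge d+2$. For $d+2\le j\le n$, define $H_j$ on $v_1,\dots,v_j$ as in step (iii), with closing edge $v_1v_j$. Then $H_{d+2}=K_{d+2}$ and $H_n=H$. For $j\ge d+3$, the graph $H_j$ arises from $H_{j-1}$ by deleting $v_1v_{j-1}$ and joining $v_j$ to the $d+1$ distinct vertices $v_1,a_j,v_{j-d+1},\dots,v_{j-1}$. So $H$ is globally rigid by Theorem 2.1.

Let $P$ be the path $v_1\dots v_n$. By the triangle inequality, the edges $v_hv_i$ with $i-h=k$ cost at most $k\,c(P)$ in total. Hence these edges for $1\le k\le d-1$, together with the closing edge, cost at most $\binom d2c(C)\le d(d-1)c(T)$.

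Every vertex before $a_i$ on the tree path from $v_i$ to $a_i$ has index between $i-d+1$ and $i$. With $t_i$ as in Lemma 3.2, this gives $c(v_ia_i)\le t_{i-d+1}+\dots+t_i$. So the edges $v_ia_i$ cost at most $d\,c(T)$ in total. Adding the two bounds proves the lemma. ∎

**Lemma 4.2.** *Suppose that $n\ge\binom d2$, and put $r=\binom d2-1$. If a spanning subgraph $G$ of $K$ is redundantly rigid in $\mathbb R^d$, then $c(G)\ge\big(d-\frac r{n-1}\big)c(T)$.*

*Proof.* Choose a minimally rigid spanning subgraph $B$ of $G$ and an edge $e$ of $G$ outside $B$. Since $r\le n-1$, we can form a multigraph $M$ from $B+e$ by adding a new copy of each of the $r$ cheapest edges of $T$. Then $M$ has $\binom d2$ more edges than $B$. By (1), it has $d(n-1)$ edges and satisfies $i_M(X)\le d(|X|-1)$ for $|X|\ge d$. As $M$ is the union of a simple graph and a forest, for $1\le|X|<d$ we also have
$$i_M(X)\le\tbinom{|X|}2+|X|-1\le d(|X|-1).$$
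By Theorem 2.3, $M$ splits into $d$ spanning trees. Therefore $d\,c(T)\le c(M)\le c(G)+\frac r{n-1}c(T)$. ∎

**Theorem 4.3.** *Let $d\ge2$. On instances with $n\ge\max\{d+2,\binom d2\}$ vertices, Algorithm TourAndChordsGen is a polynomial time approximation algorithm for the metric MCGRSS in $\mathbb R^d$, with ratio at most*
$$\frac{d^2}{d-\big(\binom d2-1\big)/(n-1)}\ \le\ \frac{d^2}{d-1}.$$

*Proof.* An optimal solution is redundantly rigid by Theorem 2.2, so Lemmas 4.1 and 4.2 give feasibility and the ratio. Once $T$ is known, the output is built in $O(dn)$ time. ∎

For fixed $d$ the first bound is $d+O(1/n)$. For $d=3$ it equals $3+\frac6{3n-5}$, which is at most $3.6$ for every $n\ge5$. Thus Theorem 4.3 improves the ratios of [8, Theorems 6.3 and 6.6].

## 5 Concluding remarks

No construction can lower the constant 4 in Lemma 3.2. Take a vertex $u$ and $k\ge2$ disjoint pairs of further vertices. Give cost 0 to the edge inside each pair, cost 1 to the edges at $u$, and cost 2 to all other edges. These costs satisfy the triangle inequality, and $c(T)=k$. A spanning subgraph that is globally rigid in $\mathbb R^2$ has at least $2n-2=4k$ edges. Only $k$ edges cost 0 and only $2k$ cost 1, so its cost is at least $4k$. This does not rule out a ratio below 2 based on other lower bounds.

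In the special case of Euclidean distances in the plane, the algorithm of Jordán and Mihálykó has the better ratio 1.61 [8, Section 5.1]. That refinement relies on their algorithm, which we have replaced rather than reanalysed, and we do not claim it for TourAndChords2.
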